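# Can Task Arithmetic Be *Provably* Undone? Unmerging Nonlinear Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task arithmetic adds a weighted sum of task vectors to a base model. We ask whether the summands can be recovered from the sum. In the one-layer Transformer of Li et al. (2025), each task vector is nearly rank one, and the sum of the rank-one parts retains only two moments of the tasks' discriminative patterns. This suggests that merging is irreversible. We prove that it is reversible. The remainder left by the rank-one approximation carries a fingerprint, stored on the task-irrelevant tokens, from which every moment can be read. Given the base and merged weights and no data, a polynomial-time algorithm recovers the number of tasks, their patterns and their signed coefficients. At polynomial width it handles any polynomial number of random tasks, each fine-tuned by SGD to zero loss. We also determine exactly when negating a task vector removes its fingerprint from a jointly trained model. If the two runs use the same step size, no coefficient removes it, even when the outputs show perfect unlearning. Random drop-and-rescale does not prevent recovery, whereas averaging the update over neurons and adding a little noise does.

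## 1 Introduction

A task vector is the change in weights produced by fine-tuning. Adding task vectors to a base model confers skills, and subtracting them suppresses skills (Ilharco et al., 2023). The edited model is often released next to a public base model, while the task vectors, the coefficients and the data stay private.

Li et al. (2025) give generalization guarantees for these edits on a nonlinear Transformer. They show that each task vector is close to rank one and that the remainder can be discarded at little cost in accuracy. Without that remainder, many different sets of tasks would produce the same merged model. This raises a question:

*Do the base and merged weights reveal which tasks were added and which were subtracted?*

### 1.1 Major Contributions

We use the architecture, data model, loss and training algorithm of Li et al. (2025), with the specializations stated in Section 3.2. We derive the training dynamics from scratch.

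1. **Blind unmerging in polynomial time.** The outputs of a merged model depend, to leading order, on two moments of the tasks (Theorem 1). Its weights contain all moments (Theorem 2), and these yield every task and coefficient (Theorem 3). The number of tasks may be any polynomial in the dimension. To our knowledge, this is the first guarantee for decomposing a merged model without its parents.

2. **An exact criterion for erasure by negation.** Subtracting a task vector from a jointly trained model cancels that task's fingerprint if and only if the coefficient is $-1$ and the two runs have the same per-task step size and the same number of effective steps (Theorem 4).

3. **What hides the tasks and what does not.** Recovery survives random dropping and independent noise at a polynomial cost in width. Averaging over neurons, followed by slight noise, prevents it and preserves the outputs (Corollaries 1 and 2).

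### 1.2 Related Works

**Theory of task arithmetic.** Ortiz-Jimenez et al. (2023), Li et al. (2025) and Zeng et al. (2025) study the performance of the edited model. They do not consider the inverse problem.

**Decomposing merged models.** Bin Adil & Aamir (2026) estimate merging coefficients from the weights of candidate parents. Jung et al. (2026) attach a learned module that restores the experts. We assume neither parents nor an extra module.

**Inverting gradients.** The closest work is Wang, Lee & Lei (2023), from whom we take the idea of treating randomly initialized neurons as Gaussian samples and forming Hermite tensors. They recover $\tilde O(d^{1/4})$ linearly independent inputs from one gradient at initialization. Liu et al. (2024) extend this to two steps during which the weights barely move. We treat sums of complete training runs in which attention and MLP weights both move by order one. The number of hidden directions may far exceed $d$, and the number of training examples is unrestricted. Our last step uses known methods for learning two-layer networks from higher-order tensors (Janzamin et al., 2015; Awasthi et al., 2021).

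**Traces of unlearning.** Yong et al. (2026) show that matching the outputs of a retrained model does not imply matching its representations. Bertran et al. (2024) reconstruct deleted examples by comparing the models before and after deletion. Theorem 4 reconstructs a forgotten task without ever seeing the model that knew it.

## 2 Unmerging: Definition and Observations

### 2.1 Preliminaries

Let $\Psi^{(0)}$ be the base model. Task $k$ is specified by a unit vector $\mu_k$, its discriminative pattern, and fine-tuning on it gives the task vector $\Delta\Psi_k$. The merged model is
$$\Psi=\Psi^{(0)}+\sum_{k=1}^K\lambda_k\Delta\Psi_k .$$

**Definition 1 (Unmerging).** An observer knows $\Psi^{(0)}$, $\Psi$, the training recipe and the task-irrelevant vocabulary. To unmerge $\Psi$ is to recover $K$ and the pairs $(\lambda_k,\mu_k)$, up to order.

### 2.2 Observations

The rank-one part of $\Delta\Psi_k$ is linear in $\mu_k$ in the MLP and proportional to $\mu_k\mu_k^\top$ in the attention layer. The sum of these parts therefore records only the moments $S_1$ and $S_2$, where
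$$S_p=\sum_k\lambda_k\mu_k^{\otimes p}.$$
Two moments do not identify even three orthonormal tasks with $\lambda_k=1$. Rotating the triple about the axis $\mu_1+\mu_2+\mu_3$ changes neither of them.

> **(Q1)** Does the rest of the update identify the tasks, and can it be decoded efficiently?

In their language experiment, Li et al. fine-tune on several tasks jointly and then subtract a separately trained task vector. Success is measured on outputs.

> **(Q2)** When the outputs show that a task is forgotten, is it also gone from the weights?

## 3 A Closer Look at Merged Weights

### 3.1 Main Theoretical Insights

**P1. Irrelevant tokens store the task.** A neuron's weight on any one irrelevant token hardly moves. The sum of these movements is of order one. It is a fixed nonlinear function $\varphi$ of the neuron's initial alignment with the pattern.

**P2. A merged model is a labelled data set.** Each neuron supplies a Gaussian input $g_i$, its initialization, and an approximate label $\sum_k\lambda_k\varphi(g_i\cdot\mu_k)$. The labels come from a two-layer network whose hidden units are the tasks.

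**P3. The fingerprint records the training path.** Runs that follow different paths have linearly independent fingerprints, so one cannot cancel another.

### 3.2 Problem Formulation

**Data.** Let $v_1,\dots,v_M\in\mathbb R^d$ be orthonormal irrelevant tokens, and put $\bar v=\sum_jv_j$. Patterns lie in their orthogonal complement $E$, of dimension $r=d-M$. Fix a length $P$ and a distribution $\pi$ on pairs $\omega=(a,b)$ of multiples of $1/P$, with $a>b\ge0$ and $n:=1-a-b>0$.

**Definition 2.** To draw $(X,y)\sim\mathcal D_\mu$, draw a uniform sign $y$ and, independently, $\omega\sim\pi$. The input $X=(x_1,\dots,x_P)$ has $aP$ tokens equal to $y\mu$, $bP$ tokens equal to $-y\mu$, and $nP$ independent uniform draws from $\{v_j\}$.

**Model.** The trainable matrices are $W\in\mathbb R^{d\times d}$ and $V\in\mathbb R^{m\times d}$. The fixed read-out has entries $\sigma_i/\sqrt m$, with independent uniform signs $\sigma_i$ shared across positions. Writing $u_i$ for $\sqrt m$ times row $i$ of $V$,
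$$f(X;\Psi)=\frac1{Pm}\sum_{l,i}\sigma_i\,\mathrm{Relu}(u_i\cdot z_l),\qquad z_l=\sum_{l'}A_{l'l}\,x_{l'},\qquad A_{l'l}=\operatorname{softmax}_{l'}(x_{l'}^\top Wx_l).$$
As in Li et al., the base weights are independent $\mathcal N(0,\xi^2)$. We take $\xi=\tau/\sqrt m$ with fixed $\tau\in(0,1]$, so that $u_i^{(0)}=\tau g_i$ with $g_i\sim\mathcal N(0,I_d)$. Each task vector comes from $T$ steps of SGD on the hinge loss, with step size $\eta\in(0,1/2)$ and fresh batches of size $B$. Patterns and coefficients are fixed independently of this randomness.

**Reduced dynamics.** A query has type $\iota=y\,\mu\cdot x_l\in\{1,-1,0\}$. Let $\langle\cdot\rangle_q$ denote the average over types, with weights $a,b,n$, of expressions in
$$D_\iota=ae^{\iota q}+be^{-\iota q}+n,\qquad \zeta=\frac{ae^{\iota q}-be^{-\iota q}}{D_\iota},\qquad \rho=\frac n{D_\iota},\qquad \nu=\frac{\rho}{\sqrt{nP}}.$$
When $W=q\mu\mu^\top$, we have $\mu\cdot z_l=y\zeta$ and $\bar v\cdot z_l=\rho$. The irrelevant part of $z_l$ has norm at least $\nu$, with equality if the irrelevant tokens are distinct.

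Put $G_\omega(q)=\langle\zeta\rangle_q$. Starting from $c_0=q_0=0$, define $\chi_t(\omega)=\mathbf 1[c_tG_\omega(q_t)<2]$ and
$$c_{t+1}=c_t+\frac\eta2\,\mathbb E_\omega[\chi_tG_\omega(q_t)],\qquad q_{t+1}=q_t+\frac{\eta c_t}2\,\mathbb E_\omega[\chi_tG'_\omega(q_t)].\tag{1}$$
This recursion stops at a finite time $T_*$, at which SGD has zero loss and stops too (Lemmas 1 and 2). We therefore take $2\le T\le T_*$ and write $c=c_T$ and $q=q_T$.

With $\Phi$ the standard normal distribution function, the **fingerprint** is
$$\varphi(x)=\eta\sum_{t<T}\mathbb E_\omega\Big[\chi_t\Big\langle\rho\,\Big(\Phi\big((x+c_t/\tau)\,\zeta/\nu\big)-\tfrac12\Big)\Big\rangle_{q_t}\Big].\tag{2}$$
Let $\hat\varphi_p=\mathbb E[\varphi(Z)\mathrm{He}_p(Z)]$, with $Z\sim\mathcal N(0,1)$, be its Hermite coefficients. Call $\eta$ *generic* if $c_tG_\omega(q_t)\ne2$ for all $t,\omega$, and $\hat\varphi_p\ne0$ for all $p\ge1$ and all $2\le T\le T_*$. Lemma 2 shows that only countably many $\eta$ are not generic. We assume throughout that $\eta$ is generic.

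**Conventions.** Constants $C$ depend on the recipe $(P,\pi,\tau,\eta)$ and on the fixed integers $p,\ell,J$ below. They do not depend on $d,m,M,B,K$. Set $\Lambda=1+\|\lambda\|_1$ and $L=\log(2mMK)$. The symbol $\delta$ denotes a quantity
$$\delta=CL^{C}\big/\sqrt{\min\{m,M,B\}},$$
where $C$ may grow from line to line. We assume that $\delta$ is below a small constant. Thus $M$ and $B$ need only be polylogarithmic, and the scaling $M=\Theta(d)$ of Li et al. is included.

### 3.3 Can the tasks be recovered from the merged model?

We begin with what the outputs reveal.

**Theorem 1 (Outputs see two moments).** Fix a unit vector $\mu'\in E$ and let $\gamma_k=\mu_k\cdot\mu'$. With probability at least $1-1/m$, every $(X,y)$ in the support of $\mathcal D_{\mu'}$ satisfies
$$\Big|yf(X;\Psi)-\frac c2\Big(\sum_k\lambda_k\gamma_k\Big)\,G_\omega\Big(q\sum_k\lambda_k\gamma_k^2\Big)\Big|\le\Lambda^2\delta.\tag{3}$$

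**Remark 1.** These are the two sums in the out-of-domain condition of Li et al. (2025, Theorem 3). When $\Lambda^2\delta$ is small, two merges with the same $S_1$ and $S_2$ behave alike on any given target task.

The weights reveal more. Let $I=\{i:\sigma_i=1\}$, and let $H_p^E$ be the order-$p$ Hermite tensor on $E$ (Appendix A). The observer can compute
$$Y_i=\bar v\cdot\big(u_i-u_i^{(0)}\big),\qquad \hat S_p=\frac1{|I|}\sum_{i\in I}Y_i\,H^E_p(g_i).\tag{4}$$

**Theorem 2 (Weights keep every moment).** Fix $p\ge1$ and a unit vector $\mu'\in E$. With probability at least $0.99$,
$$\hat S_p=\sum_k\lambda_k\beta_{k,p}\,\mu_k^{\otimes p}+R_p,$$
where
$$\max_k|\beta_{k,p}-\hat\varphi_p|\le\delta,\qquad \|R_p\|_F\le C\Lambda\sqrt{r^p/m},\qquad |\langle R_p,\mu'^{\otimes p}\rangle|\le C\Lambda/\sqrt m .$$

**Remark 2.** Finite vocabulary and batch size perturb only the scalars $\beta_{k,p}$. They do not bias the directions. The last bound shows that, for bounded coefficients, testing one candidate task needs only $m\gtrsim K^2$, provided the other patterns are incoherent with it. For $K=O(d)$, this is within the width $m\gtrsim M^2\log M$ assumed by Li et al.

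**Theorem 3 (Unmerging).** Fix $\ell\ge1$ and let $\kappa,\epsilon\in(0,1)$. Suppose that $\kappa\le|\lambda_k|\le1/\kappa$ for all $k$, and that the matrix $\big((\mu_j\cdot\mu_k)^\ell\big)_{j,k}$ has least eigenvalue at least $\kappa$. If $m\ge\mathrm{poly}(r^\ell,1/\kappa,1/\epsilon)$, then a polynomial-time algorithm, given $\ell$ and $\kappa$, returns $K$ and pairs $(\hat\lambda_k,\hat\mu_k)$. With probability at least $0.9$, after reordering,
$$\|\hat\mu_k-\mu_k\|\le\epsilon,\qquad|\hat\lambda_k/\lambda_k-1|\le\epsilon+\delta\qquad\text{for all }k.$$

**Remark 3.** Orthonormal tasks satisfy the eigenvalue condition with $\ell=1$. For an integer $s$, any $K\le r^s$ uniformly random patterns satisfy it with $\ell=2s+1$ and $\kappa=1/2$, with probability tending to one as $r\to\infty$. This follows from Gershgorin's theorem, since their correlations are $O(\sqrt{\log r/r})$. By the same theorem, every finite family with $\mu_j\ne\pm\mu_k$ satisfies it for some $\ell$, however aligned or contradictory the tasks are.

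**Remark 4.** The merged model need not solve any task. Add three orthonormal tasks and subtract their images under the half-turn about $\mu_1+\mu_2+\mu_3$. Then $S_1=S_2=0$, so by Theorem 1 the outputs are at most $\delta$ in magnitude. Theorem 3 still recovers all six tasks, and each recovered pattern gives the exact classifier $\operatorname{sign}(\hat\mu_k\cdot\sum_lx_l)$.

### 3.4 Does negation erase a task?

Let $\mu_1,\dots,\mu_J$ be orthonormal, with $J\ge2$. Train a joint model for $T$ steps on the uniform mixture of these tasks with step size $J\eta$, so that the per-task step size is $\eta$.

Separately, train a task vector $(\Delta V,\Delta W)$ for $\mu_1$ with a generic step size $\tilde\eta$, for $2\le\tilde T\le T_*(\tilde\eta)$ steps. Mark the quantities of this run with a tilde. Add $(\lambda\Delta V,\lambda'\Delta W)$ to the joint model. Ordinary negation has $\lambda=\lambda'$, but we let the editor tune the two layers separately. In this subsection, constants may also depend on $\tilde\eta,\lambda,\lambda'$.

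**Theorem 4 (Criterion for erasure).** Each of the following holds with probability at least $0.9$.

(A) If $\lambda=-c/\tilde c$ and $\lambda'=-q/\tilde q$, the edited model has $|f|\le\delta$ on every input of task 1. Its outputs on the other tasks are within $\delta$ of those of the joint model.

(B) If $(\tilde\eta,\tilde T,\lambda)\ne(\eta,T,-1)$, there is a constant order $p$ for which a polynomial-time algorithm, given the base and edited weights, recovers $\mu_1,\dots,\mu_J$ up to sign and order. The error is at most $\delta+C\sqrt{r^p/m}$.

(C) If $(\tilde\eta,\tilde T,\lambda)=(\eta,T,-1)$, the fingerprint of task 1 cancels: $|Y_i-\sum_{k\ge2}\varphi(g_i\cdot\mu_k)|\le\delta$ for all $i\in I$.

**Remark 5.** Using the same step size for both runs means $\tilde\eta=J\eta$. Then (B) applies to every coefficient, including the perfectly tuned one in (A). Part (C) concerns this fingerprint only and is not a certificate of unlearning.

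### 3.5 Can the tasks be hidden efficiently?

**Corollary 1 (Dropping and noise do not hide them).** Keep each entry of each task vector independently with probability $\varrho$ and rescale it by $1/\varrho$, as in DARE (Yu et al., 2024). After merging, add independent $\mathcal N(0,s^2)$ noise to every coordinate of every $u_i$. Then Theorem 2 holds with $\Lambda$ replaced by $(\Lambda+s)\sqrt{M/\varrho}$, and Theorem 3 holds with the required width multiplied by $(1+s^2)M/\varrho$.

For a defense that works, let $\Pi_E$ be the projection onto $E$. Form
$$\hat u=\frac1m\sum_i\sigma_i\Pi_E\big(u_i-u_i^{(0)}\big),\qquad\hat Q=\Pi_E\big(W-W^{(0)}\big)\Pi_E .$$
Add independent $\mathcal N(0,s^2)$ noise to their coordinates in $E$. Release the model with rows $u_i^{(0)}+\sigma_i\hat u$ and attention matrix $W^{(0)}+\hat Q$.

**Corollary 2 (Averaging over neurons hides them).** The released model satisfies Theorem 1 with error $\Lambda^2\delta+C\Lambda Ls$. For two merges with the same $S_1$ and $S_2$, and common bounds $\Lambda$ and $K$, the joint laws of the base and released models are within $\Lambda\delta/s+2/m$ in total variation.

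### 3.6 Proof Sketch and Technical Novelty

Let $\mathcal X$ consist of the $v_j$ and all patterns under discussion, with both signs. Define $\|u\|_*=\max_{x\in\mathcal X}|u\cdot x|$ and $\|W\|_*=\max_{x,x'\in\mathcal X}|x^\top Wx'|$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability can be made $e^{-C'L}$, for any constant $C'$, by enlarging $C$.

**Lemma 1 (Structure of a run).** Train for $T$ steps with step size $J\eta$ on the uniform mixture of $J\ge1$ orthonormal tasks. Put $\bar\mu=\sum_{k\le J}\mu_k$ and $\Pi=\sum_{k\le J}\mu_k\mu_k^\top$. Then w.o.p.:

(A) $\max_i\|\Delta u_i-\sigma_ic\bar\mu\|_*\le\delta$ and $\|\Delta W-q\Pi\|_*\le\delta$;

(B) $\max_{i\in I}\big|\bar v\cdot\Delta u_i-\sum_{k\le J}\varphi(g_i\cdot\mu_k)\big|\le\delta$;

(C) if $T=T_*$, every input of these tasks has $yf>1$.

Part (A) gives Theorem 1. Part (B) identifies the scalars in Theorem 2, and tensor decomposition then gives Theorem 3. Theorem 4 uses the fact that $\varphi'$ is a mixture of Gaussian densities with one center for each training step.

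**Technical Novelty.** Part (A) says that all neurons move equally far along the pattern. In this regime, the set of large rows in Corollary 2 of Li et al. is the whole layer and reveals nothing. The information lies in the terms that their analysis bounds as errors. Part (B) evaluates the sum of those terms over the entire run.

Summing (B) over tasks would give an error $\Lambda\delta$, which is useless once $K\gg\sqrt M$. We avoid this through an exact independence property: a run never sees the part of $g_i$ orthogonal to its own tokens. Its errors can therefore rescale its rank-one tensor but cannot tilt it.

## 4 Conclusions

In this model, task arithmetic can be inverted efficiently, and negation leaves a recoverable trace unless it retraces the original training path. Both effects come from a part of the task vector that is negligible for prediction.

Our results are theoretical and concern one layer with a known Gaussian base model. We have not optimized the polynomial width or the dependence on the recipe. The optimal width, recovery without the base model, and the extension to pre-trained deep networks remain open.

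## A Preliminaries of Theory

For a subspace $F$ with projection $\Pi_F$, define the symmetric tensors $H_p^F$ by
$$\exp\big(g\cdot\Pi_Fx-\tfrac12\|\Pi_Fx\|^2\big)=\sum_{p\ge0}\frac{\langle H_p^F(g),x^{\otimes p}\rangle}{p!}.$$
For standard Gaussian $g$, subspaces $F\subseteq F'$, a unit vector $\mu$ and a tensor $\Theta$, this definition gives the standard identities
$$\mathbb E[H_p^{F'}(g)\mid\Pi_Fg]=H_p^F(g),\qquad H_p^{\mathbb R\mu}(g)=\mathrm{He}_p(g\cdot\mu)\,\mu^{\otimes p},\qquad\mathbb E\langle H_p^F(g),\Theta\rangle^2\le p!\,\|\Theta\|_F^2.\tag{5}$$

**Fact 1** (robust Jennrich algorithm; Goyal et al., 2014; Bhaskara et al., 2014; see Vijayaraghavan, 2020, Theorem 3.1). Let $\Theta=\sum_{k\le K}w_k\,a_k\otimes a_k\otimes b_k$, where $a_k,b_k$ are unit vectors of dimension at most $N$. Suppose that $[a_1\cdots a_K]$ has $K$ singular values at least $\kappa$, that $\|b_j\pm b_k\|\ge\kappa$ for $j\ne k$, and that $\kappa\le|w_k|\le1/\kappa$. Given $K$ and a tensor within $\epsilon/\mathrm{poly}(N,1/\kappa)$ of $\Theta$, a polynomial-time algorithm returns every rank-one term to within $\epsilon$, with probability at least $0.99$. Distances are in Frobenius norm.

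**Lemma 2 (Reduced dynamics).** Let $\eta\in(0,1/2)$ be arbitrary.

(a) The first time $T_*$ at which $\chi_{T_*}\equiv0$ satisfies $2\le T_*<\infty$. Moreover $c_0<\dots<c_{T_*}$, $q_1=0$, and $q_t>0$ for $t\ge2$.

(b) All but countably many $\eta$ are generic.

(c) For two runs as in Section 3.4, $\varphi+\lambda\tilde\varphi$ is constant if and only if $(\tilde\eta,\tilde T,\lambda)=(\eta,T,-1)$.

For deterministic $u\in E$ and $Q=\Pi_EQ\Pi_E$, the *reference state* $(u,Q)$ has rows $u_i^\circ=\tau g_i+\sigma_iu$ and attention matrix $Q$. A circle marks quantities computed in this state. A model is *$e$-close* to it if $\|u_i-u_i^\circ\|_*\le e$ for all $i$ and $\|W-Q\|_*\le e$. Put
$$w_l=\frac1m\sum_i\sigma_i\mathbf 1[u_i\cdot z_l\ge0]\,u_i,\qquad\text{so that}\qquad f=\frac1P\sum_lw_l\cdot z_l .$$

**Lemma 3 (Stability).** Fix a reference state and let $R=1+\|u\|_*$. W.o.p., $\max_i\|u_i^\circ\|_*\le CR\sqrt L$ and $\|W^{(0)}\|_*\le C\sqrt{L/m}$. Moreover, for every $e$-close model, every input of a task $\mu\in\mathcal X$, and all $i,l$,
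$$\|A_{\cdot l}-A^\circ_{\cdot l}\|_1\le2e,\qquad|u_i\cdot z_l-u_i^\circ\cdot z_l^\circ|\le CR\sqrt L\,e,\qquad\|w_l^\circ-u/2\|_*\le CR\sqrt{L/m},$$
$$\big|yf(X)-\tfrac12(u\cdot\mu)\,G_\omega(\mu^\top Q\mu)\big|\le CR\sqrt L\,\big(e+m^{-1/2}\big).$$

**Lemma 4 (Unseen directions).** Suppose that the patterns of a run span $F$, and let $Y_i=\bar v\cdot\Delta u_i$ for this run. For any fixed tensor $\Theta$ with $\|\Theta\|_F=1$, conditionally on the signs $\sigma_i$,
$$\mathbb E\Big\langle\frac1{|I|}\sum_{i\in I}Y_i\big(H_p^E(g_i)-H_p^F(g_i)\big),\ \Theta\Big\rangle^2\le\frac C{|I|}.$$

## B Proof of Main Theorems and Corollaries

### B.1 Proof of Theorem 1

Apply Lemma 1(A) with $J=1$ to all $K$ runs. The merged model is then $\Lambda\delta$-close to the reference state $(cS_1,qS_2)$, for which $R\le C\Lambda$. Lemma 3 gives (3). ∎

### B.2 Proof of Theorem 2

We have $|I|\ge m/3$ except with probability $e^{-\Omega(m)}$. Write $Y_i=\sum_k\lambda_kY_{k,i}$, where $Y_{k,i}$ belongs to run $k$, and set
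$$\beta_{k,p}=\frac1{|I|}\sum_{i\in I}Y_{k,i}\,\mathrm{He}_p(g_i\cdot\mu_k).$$
By (5), $R_p$ is the $\lambda$-weighted sum of the tensors in Lemma 4, with $F=\mathbb R\mu_k$. Minkowski's inequality gives $\mathbb E\langle R_p,\Theta\rangle^2\le C\Lambda^2/m$. No independence between runs is needed. Take $\Theta=\mu'^{\otimes p}$, and separately sum over an orthonormal basis of $E^{\otimes p}$. Markov's inequality gives both bounds on $R_p$.

W.o.p. all $|g_i\cdot\mu_k|\le C\sqrt L$, so $|\mathrm{He}_p(g_i\cdot\mu_k)|\le CL^{p/2}$. By Lemma 1(B), $\beta_{k,p}$ is then within $\delta$ of the average over $I$ of $(\varphi\,\mathrm{He}_p)(g_i\cdot\mu_k)$. Since $\varphi$ is bounded, truncation at $C\sqrt L$ and Hoeffding's inequality put this average within $\delta$ of $\hat\varphi_p$, w.o.p. for all $k$. ∎

### B.3 Proof of Theorem 3

Apply Theorem 2 at orders $2\ell$ and $2\ell+1$. Since $\delta$ is small, $\beta_{k,p}/\hat\varphi_p\in[1/2,2]$ at both orders. The hypotheses give $K\le r^\ell$ and $\Lambda\le1+r^\ell/\kappa$. Hence polynomial width makes both remainders smaller than any prescribed inverse polynomial in $r^\ell,1/\kappa,1/\epsilon$.

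*Number of tasks.* Let $U=[\mu_1^{\otimes\ell}\cdots\mu_K^{\otimes\ell}]$, so that $U^\top U\succeq\kappa I$. As an $r^\ell\times r^\ell$ matrix, the main term of $\hat S_{2\ell}$ is $U\operatorname{diag}(\lambda_k\beta_{k,2\ell})U^\top$. It has exactly $K$ nonzero singular values, each at least $\kappa^2|\hat\varphi_{2\ell}|/2$. Counting the singular values of $\hat S_{2\ell}$ above half this level gives $K$.

*Lines.* The $2\times2$ principal submatrices of $U^\top U$ give $1-|\mu_j\cdot\mu_k|^\ell\ge\kappa$, so $\|\mu_j\pm\mu_k\|^2\ge2\kappa/\ell$. Apply Fact 1 to $\hat S_{2\ell+1}$, with $a_k=\mu_k^{\otimes\ell}$ and $b_k=\mu_k$. Flatten each recovered term to an $r\times r^{2\ell}$ matrix. Its top left singular vector $\check\mu_k$ approximates $s_k\mu_k$ for an unknown sign $s_k$. Pairing the term with $\check\mu_k^{\otimes(2\ell+1)}$ and dividing by $\hat\varphi_{2\ell+1}$ gives an estimate $o_k$ of $s_k\lambda_k\beta_{k,2\ell+1}/\hat\varphi_{2\ell+1}$. Both estimates have any prescribed inverse-polynomial accuracy.

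*Coefficients and signs.* The Gram matrix of the tensors $\mu_k^{\otimes2\ell}$ is the entrywise square of $U^\top U$. By the Schur product theorem, its least eigenvalue is at least $\kappa$. Regressing $\hat S_{2\ell}/\hat\varphi_{2\ell}$ on the tensors $\check\mu_k^{\otimes2\ell}$ therefore amplifies errors only polynomially, and the signs $s_k$ do not affect it. It gives $\hat\lambda_k$ within $\epsilon\kappa/4$ of $\lambda_k\beta_{k,2\ell}/\hat\varphi_{2\ell}$. This proves the bound on $\hat\lambda_k$ and shows that $\operatorname{sign}(o_k\hat\lambda_k)=s_k$. Output $\hat\mu_k=\operatorname{sign}(o_k\hat\lambda_k)\,\check\mu_k$. ∎

### B.4 Proof of Theorem 4

(A) Lemma 2(a) gives $\tilde c,\tilde q>0$. By Lemma 1(A), the edited model is $\delta$-close to the reference state $\big(c\sum_{k\ge2}\mu_k,\ q\sum_{k\ge2}\mu_k\mu_k^\top\big)$. Apply Lemma 3 to it and to the joint model.

(B) Let $\psi=\varphi+\lambda\tilde\varphi$. Lemma 1(B) gives
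$$\Big|Y_i-\psi(g_i\cdot\mu_1)-\sum_{k\ge2}\varphi(g_i\cdot\mu_k)\Big|\le\delta\qquad(i\in I).\tag{6}$$
The function $\psi$ is bounded, and it is nonconstant by Lemma 2(c). It is therefore not a polynomial, so $\hat\psi_p\ne0$ for some $p\ge3$.

Let $F=\operatorname{span}(\mu_1,\dots,\mu_J)$. Apply Lemma 4 to each of the two runs. The main terms lie in $F^{\otimes p}$, which has constant dimension. Evaluating each of their coordinates as in B.2, and using (5), gives
$$\Big\|\hat S_p-\hat\psi_p\,\mu_1^{\otimes p}-\hat\varphi_p\sum_{k\ge2}\mu_k^{\otimes p}\Big\|_F\le\epsilon_1:=\delta+C\sqrt{r^p/m}.$$

We may assume that $\epsilon_1$ is small, since the claim is otherwise vacuous. The $r\times r^{p-1}$ flattening of the main term has column space $F$, and its $J$ nonzero singular values are bounded below. Thus the flattening of $\hat S_p$ reveals $J$, and its top $J$ left singular vectors span a space within $C\epsilon_1$ of $F$. Restrict $\hat S_p$ to that space. Apply Fact 1 there, grouping the last $p-2$ modes. All dimensions are now constant, so the error is $C\epsilon_1$.

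(C) Here $\psi=0$, and the claim is (6). ∎

### B.5 Proof of Corollaries 1 and 2

For Corollary 1, condition on the base model and the training. The masked $Y_{k,i}$ are independent across $i$, with means $Y_{k,i}$ and variances at most $\|\bar v\|^2\|\Delta u_i\|^2/\varrho\le CM/\varrho$. The proof of Lemma 4 therefore applies with the same conditional means and with $C$ replaced by $CM/\varrho$. The added noise contributes independent centered terms of variance $s^2M$ to the $Y_i$. It adds at most $Cs^2M/m$ to $\mathbb E\langle R_p,\Theta\rangle^2$. The rest of B.2 and B.3 is unchanged. ∎

For Corollary 2, the updates of run $k$ lie in the span of $\mu_k$ and the $v_j$, by (7) and (8) below. Their projections onto $E$ are exact multiples of $\mu_k$ and $\mu_k\mu_k^\top$. Before the noise is added, Lemma 1(A) therefore gives
$$\|\hat u-cS_1\|+\|\hat Q-qS_2\|_F\le\Lambda\delta .$$
W.o.p. the released model is $(\Lambda\delta+Cs\sqrt L)$-close to $(cS_1,qS_2)$, and Lemma 3 gives the first claim. For the second, couple the two merges through the same base model. Outside an event of probability $2/m$, the released statistics are Gaussians with covariance $s^2I$ whose means are within $\Lambda\delta$. Their total variation distance is at most $\Lambda\delta/s$. ∎

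## C Proof of Key Lemmas

Let $\hat{\mathbb E}$ denote the average over the batch and over the position $l$, and let $\chi=\mathbf 1[yf<1]$. With step size $J\eta$, the SGD increments are
$$u_i^{(t+1)}-u_i^{(t)}=J\eta\,\sigma_i\,\hat{\mathbb E}\big[\chi y\,\mathbf 1[u_i\cdot z_l\ge0]\,z_l\big],\tag{7}$$
$$W^{(t+1)}-W^{(t)}=J\eta\,\hat{\mathbb E}\Big[\chi y\sum_{l'}A_{l'l}\,\big(w_l\cdot(x_{l'}-z_l)\big)\,x_{l'}x_l^\top\Big].\tag{8}$$

### C.1 Proof of Lemma 2

(a) Putting the terms of $G_\omega$ over a common denominator gives $G_\omega=(a-b)(1+n-N/D)$, where
$$N=n^2-2ab+n(a+b)e^{-q}+2ab\,e^{-2q},$$
$$D=D_1D_{-1}=a^2+b^2+n^2+2ab\cosh2q+2n(a+b)\cosh q.$$
For $q\ge0$ we have $-\frac12\le N\le n$, $N'<0$ and $D\ge1$. Also $0\le D'\le4qD$, because $\sinh x\le x\cosh x$ for $x\ge0$. Hence
$$G_\omega(q)\ge a-b\ge1/P,\qquad G'_\omega(q)\ge-2q\,G_\omega(q),\qquad G'_\omega(0)>0.$$

Since $c_1\le\eta/2$ and $|G_\omega|\le1$, we have $\chi_0\equiv\chi_1\equiv1$, $q_1=0$ and $q_2>0$. Whenever $\chi_t(\omega)=1$ we have $c_tG_\omega(q_t)<2$. By induction, (1) then gives $q_{t+1}\ge(1-2\eta)q_t$. Every step with $\chi_t\not\equiv0$ raises $c_t$ by at least $\eta\min_\omega\pi(\omega)/(2P)$, the minimum being over the support. Finally, $\chi_t\equiv0$ once $c_t\ge2P$.

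(b) Put $\theta=\zeta/\sqrt{\zeta^2+\nu^2}$, so that $\mathbb E\,\Phi((Z+h)\zeta/\nu)=\Phi(h\theta)$. Gaussian integration by parts gives $\hat\varphi_p=\mathbb E\,\varphi^{(p)}(Z)$. Differentiating $p$ times in $h$ therefore yields
$$\hat\varphi_p=\eta\sum_{t<T}\mathbb E_\omega\Big[\chi_t\big\langle\rho\,\theta^p\,\Phi^{(p)}(c_t\theta/\tau)\big\rangle_{q_t}\Big].\tag{9}$$

Fix $T\ge2$ and freeze an array of indicators $(\chi_t(\omega))_{t<T}$ with $\chi_0\equiv\chi_1\equiv1$. Then (1) and (9) define real-analytic functions of $\eta\in\mathbb R$. As $\eta\to0$, we have $q_t\to0$ and $c_t/\eta\to\dot c_t$, with $\dot c_t>0$ for $t\ge1$. At $q=0$, all query types have $\rho=n$ and the same $\theta=\theta_0>0$. Consequently,
$$\hat\varphi_p/\eta\to\Phi^{(p)}(0)\sum_t\mathbb E_\omega[\chi_tn\theta_0^p]\quad(p\text{ odd}),$$
$$\hat\varphi_p/\eta^2\to\frac{\Phi^{(p+1)}(0)}\tau\sum_t\dot c_t\,\mathbb E_\omega[\chi_tn\theta_0^{p+1}]\quad(p\text{ even}).$$
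Odd derivatives of $\Phi$ do not vanish at zero, so both limits are nonzero. Also $c_tG_\omega(q_t)-2\to-2$.

None of these analytic functions vanishes identically, so each has finitely many zeros in $(0,1/2)$. There are countably many choices of $T$, $p$ and the array. Every nongeneric $\eta$ is a zero of one of the resulting functions.

(c) By (2), $\varphi'$ is a finite linear combination of Gaussian densities. Those from step $t$ have mean $-c_t/\tau$ and total weight
$$m_t=\eta\,\mathbb E_\omega\big[\chi_t\langle\rho\operatorname{sign}\zeta\rangle_{q_t}\big].$$
For $q\ge0$, $\zeta$ is positive when $\iota\in\{1,0\}$. Also $aD_{-1}-bD_1=(a^2-b^2)e^{-q}+n(a-b)>0$. Thus
$$\langle\rho\operatorname{sign}\zeta\rangle_q\ge n\,(a/D_1-b/D_{-1}+n)>0,$$
and $m_t>0$ for all $t<T$.

Gaussian densities with distinct pairs of mean and variance are linearly independent, as one sees by comparing their tails. So if $\varphi+\lambda\tilde\varphi$ is constant, the total weight at each mean vanishes. This forces $\{c_t\}_{t<T}=\{\tilde c_t\}_{t<\tilde T}$. Both sequences are strictly increasing, so $T=\tilde T$ and $c_1=\tilde c_1$. Since $c_1=\eta\,\mathbb E(a-b)/2$, we get $\eta=\tilde\eta$. Then $m_0=\tilde m_0$, and $\lambda=-1$. The converse is immediate. ∎

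### C.2 Proof of Lemma 3

There are at most $e^{CL}$ choices of neuron, task, input, position and tokens, so union bounds over them preserve overwhelming probability. The bounds on $u_i^\circ$ and $W^{(0)}$ are Gaussian tail bounds.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, which bounds $A-A^\circ$. Since $z_l$ is a convex combination of tokens, the pre-activations differ by at most $e+2e\|u_i^\circ\|_*$.

The map $(\sigma_i,g_i)\mapsto(-\sigma_i,-g_i)$ preserves the law, fixes $\sigma_iu_i^\circ$, and almost surely flips the gate $\mathbf 1[u_i^\circ\cdot z_l^\circ\ge0]$. Hence $\mathbb E\,w_l^\circ=\frac12\mathbb E[\sigma_iu_i^\circ]=u/2$. Each $w_l^\circ\cdot x$ is an average of $m$ independent variables of sub-Gaussian norm at most $CR$, which gives the bound on $w_l^\circ$.

Finally, $\frac1P\sum_lu\cdot z_l^\circ=y\,(u\cdot\mu)\,G_\omega(\mu^\top Q\mu)$ and Relu is $1$-Lipschitz. The output bound follows. ∎

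### C.3 Proof of Lemma 4

Let $\mathcal F$ be generated by the signs, $W^{(0)}$, the batches, and all the components $\Pi_Fg_i$ and $g_i\cdot v_j$. In (7) and (8), the rows enter only through inner products with vectors in $F\oplus\operatorname{span}\{v_j\}$. By induction, all increments are $\mathcal F$-measurable, and so is $Y_i$. Equation (7) also gives $|Y_i|\le J\eta T$ and $\|\Delta u_i\|\le J\eta T$, because $0\le\bar v\cdot z_l\le1$ and $\|z_l\|\le1$.

Given $\mathcal F$, the remaining components of the $g_i$ are independent standard Gaussians. By (5), the summands are conditionally independent and centered, and each has second moment at most $(J\eta T)^2p!$. ∎

### C.4 Proof of Lemma 1

At time $t$ we use the reference state $(c_t\bar\mu,q_t\Pi)$, for which $R\le C$. Define the deterministic quantities
$$e_0=C\sqrt{L/\min\{m,M,B\}},\qquad e_{t+1}=CLe_t,\qquad h_t=C\sqrt L\,e_t,$$
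where $h_t$ is the pre-activation bound of Lemma 3. We show that the SGD iterate at time $t$ is $e_t$-close to the reference state. Call a gate *marginal* if $|u_i^\circ\cdot z_l^\circ|\le h_t$.

**Step 1: concentration.** The following statements involve only the initialization, the batches and the reference states. They hold w.o.p. for all $t\le T$.

(i) Each $v_j$ occurs in at most a fraction $e_0$ of the inputs in each batch. For each $k$, the batch average of $\chi_t(\omega)G'_\omega(q_t)\mathbf 1[\text{task }k]$ is within $e_0$ of its mean. Both claims follow from Hoeffding's inequality, since $v_j$ occurs with probability at most $P/M$.

(ii) For each input and position, at most a fraction $Ch_t$ of the neurons is marginal. Indeed, the irrelevant part of $z_l^\circ$ has norm at least $\nu\ge1/C$. So a gate is marginal with probability at most $Ch_t$, even conditionally on $\sigma_i$ and $\Pi_Eg_i$. Apply Hoeffding's inequality over $i$.

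(iii) Fix a neuron $i$. Let $\Xi$ be either the indicator that its gate is marginal, or
$$\Xi_x=\chi_t(\omega)\,y\,\mathbf 1[u_i^\circ\cdot z_l^\circ\ge0]\,(x\cdot z_l^\circ),\qquad x\in\{\mu_1,\dots,\mu_J,\bar v\}.$$
Then $\hat{\mathbb E}\,\Xi$ is within $e_0$ of $\mathbb E[\Xi\mid\sigma_i,\Pi_Eg_i]$. To see this, note that $|\Xi|\le1$. Hoeffding's inequality replaces the batch average by the population average, at cost $C\sqrt{L/B}$. Changing one coordinate $g_i\cdot v_j$ changes the population average by at most $2P/M$. McDiarmid's inequality then averages out these $M$ coordinates, at cost $C\sqrt{L/M}$.

**Step 2: the conditional means.** Consider an input of task $k$ whose irrelevant tokens are distinct. Distinctness fails with probability at most $P^2/M$. Over the coordinates $g_i\cdot v_j$, the reference gate is open with probability $\Phi(y\alpha_k)$, where
$$\alpha_k=(g_i\cdot\mu_k+\sigma_ic_t/\tau)\,\zeta/\nu .$$
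Recall that $\mu_k\cdot z_l^\circ=y\zeta$ and $\bar v\cdot z_l^\circ=\rho$. Average over $y$, using $\Phi(\alpha)+\Phi(-\alpha)=1$. Up to errors of $C/M$,
$$J\,\mathbb E[\Xi_{\mu_k}\mid\sigma_i,\Pi_Eg_i]=\tfrac12\,\mathbb E_\omega[\chi_tG_\omega(q_t)],\tag{10}$$
$$J\,\mathbb E[\Xi_{\bar v}\mid\sigma_i,\Pi_Eg_i]=\sum_{k\le J}\mathbb E_\omega\big[\chi_t\langle\rho\,(\Phi(\alpha_k)-\tfrac12)\rangle_{q_t}\big].\tag{11}$$
The initialization cancels in (10) and survives in (11).

**Step 3: induction.** Closeness holds at $t=0$ by Lemma 3. Suppose it holds at time $t$. Since $\eta$ is generic, the finitely many numbers $c_tG_\omega(q_t)/2$ are bounded away from $1$. Lemma 3 and the smallness of $\delta$ then give $\chi=\chi_t(\omega)$ on every input. Moreover, an actual gate differs from its reference gate only if it is marginal.

*Rows.* By (iii), each neuron is marginal on at most a fraction $Ch_t$ of the positions in the batch. For $x\in\{\mu_k,\bar v\}$ we have $|x\cdot(z_l-z_l^\circ)|\le2e_t$, because $|x\cdot x_{l'}|\le1$ for every token. Hence the inner product of (7) with $x$ is within $Ch_t$ of $J\eta\sigma_i\,\mathbb E[\Xi_x\mid\sigma_i,\Pi_Eg_i]$.

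For $x=\mu_k$, equations (10) and (1) identify this value as $\sigma_i(c_{t+1}-c_t)$, up to $C/M$. By (i), each $v_j$-coordinate of (7) is at most $Ce_0$ in magnitude. The increment has no component outside the span of these vectors. So the row error grows by at most $Ch_t$ in $\|\cdot\|_*$.

*Attention.* By (ii) and Lemma 3,
$$\|w_l-c_t\bar\mu/2\|_*\le e_t+Ch_t\sqrt L+C\sqrt{L/m}\le CLe_t .$$
In (8) we may therefore replace $w_l$ by $c_t\bar\mu/2$, and $A,z_l$ by $A^\circ,z_l^\circ$, at cost $CLe_t$.

After this replacement, an input of task $k$ contributes $\chi_t(\omega)\,c_tG'_\omega(q_t)/2$ to the entry $(\mu_k,\mu_k)$. This is because that entry is $\chi_t(\omega)$ times the derivative in $q$ of $\frac{yc_t}{2P}\sum_l\mu_k\cdot z_l^\circ=\frac{c_t}2G_\omega(q)$. The input contributes nothing to the other entries between patterns. Its contribution to an entry involving $v_j$ is bounded, and vanishes unless $v_j$ occurs in it.

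By (i) and (1), the increment (8) is within $CLe_t$ of $(q_{t+1}-q_t)\Pi$. This closes the induction and proves (A), since $T\le T_*\le C$.

For (B), sum the row estimate for $x=\bar v$ over $t<T$. When $\sigma_i=1$, equations (11) and (2) give $\sum_k\varphi(g_i\cdot\mu_k)$, with total error $C\sum_th_t\le\delta$.

For (C), genericity and $\chi_{T_*}\equiv0$ give $cG_\omega(q)/2>1$ for every $\omega$. Lemma 3 transfers this strict inequality to the trained model. ∎
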